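# Trial & Error with Many Firms and Many Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Cournot firms that keep changing output in the same direction while profit rises and turn around when it falls. Each firm errs independently with a fixed probability $\varepsilon\in(0,1/2)$, and demand receives small, persistent, normally distributed shocks. Assume identical constant marginal costs and a standard curvature condition on demand. In the limit of small steps, play converges from every profitable starting point, for every number of firms, to a conjectural variations equilibrium strictly between Cournot and monopoly. Now let the number of firms grow, with shocks negligible relative to a joint step of the industry. Then the markup stays bounded away from zero if and only if $\varepsilon<1/4$. For $\varepsilon<0.19$ the elasticity-adjusted Lerner index tends to $(1-2\varepsilon)^2$.

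JEL classification numbers: C72, C73, L13.

## 1 Introduction

Huck, Normann and Oechssler (1998, 2004) proposed a learning rule for firms that know nothing about their market. A firm moves its output by one small step per period. It repeats a move after which profit went up and reverses a move after which profit went down. In the 1998 note they prove that two such firms end up colluding when mistakes are vanishingly rare, and they report the same outcome in simulations with up to ten firms.

Their explanation is that firms fall into step and then act like a single monopolist. This suggests a phenomenon confined to a few very precise firms. If a thousand firms each err once in ten periods, they are practically never in step, and each firm's effect on price is buried in the mistakes of the others. One would expect competition to return. Does it?

We answer this question for firms with a common constant marginal cost. We keep the error probability $\varepsilon$ fixed, add a common demand shock, which may be arbitrarily small but not zero, and let the step size go to zero. There are three main findings.

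First, for every number of firms $n$ and every $\varepsilon\in(0,1/2)$, play converges from all profitable starting points to the symmetric outcome with

$$\frac{p(Q)-c}{-Qp'(Q)}=\frac{\theta^*}{n}.$$

The left side is the elasticity-adjusted Lerner index. The number $\theta^*$ solves an explicit equation that involves neither the demand curve nor cost. It lies strictly between the Cournot value $1$ and the monopoly value $n$ (Theorem 1).

Second, $\theta^*/n\to1$ as $\varepsilon\to0$. This holds uniformly in $n$, even for shocks of the same order as a joint step of all firms (Theorem 2).

Third, large markets have a critical error rate (Theorem 3). If shocks are negligible relative to a joint step, price tends to marginal cost as $n\to\infty$ exactly when $\varepsilon\ge1/4$. Below this rate no amount of entry makes the market competitive. With linear demand and $\varepsilon=0.1$, the limiting industry earns 95% of the monopoly profit.

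We also determine all interior rest points for unequal and nonlinear costs, and for other aggregative games (Theorem 4). There we do not prove convergence.

The closest work is that of Huck, Normann and Oechssler (1998, 2003, 2004). The rule, the error model, the observation that unequal firms are drawn together, and the link to conjectural variations are theirs. Izquierdo and Izquierdo (2015) study the rule's robustness by simulation. They find that independent perturbations of payoffs can undo collusion, while correlated ones do much less harm. Bervoets, Bravo and Faure (2020) obtain Nash play from a related rule with independent exploration.

Correlated experiments are also a known source of high prices for other algorithms (Hansen, Misra and Pai, 2021; see also Banchio and Mantegazza, 2022). Light and Wang (2026) derive conjectural variations equilibria from a given correlation structure of experiments. In our model the correlation is produced by the rule, and the problem is to determine how much of it survives. Finally, some learning processes select efficient or collusive outcomes for any number of players (Marden, Young and Pao, 2014; Wang and Wu, 2026). These results let noise vanish with $n$ fixed, so they do not address a large market with a given error rate.

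Section 2 describes the model and proves convergence. Section 3 treats large markets and other payoffs. Section 4 concludes.

## 2 Trial & error learning with persistent noise

There are $n\ge2$ firms with marginal cost $c$. Inverse demand satisfies $p(\bar Q)=c$ for some $\bar Q>0$. On $[0,\bar Q]$ it is twice continuously differentiable, with $p'<0$ and $p'+Qp''\le0$. The profitable states are

$$\Omega=\{\mathbf q: q_i>0\text{ for all }i,\ Q<\bar Q\}.$$

Throughout, $Q,S,U,X$ denote the sums of the coordinates of $\mathbf q,\mathbf s,\mathbf u,\mathbf x$, and $\mathbf 1=(1,\dots,1)$.

In period $t$ firm $i$ earns $\pi_i^t=(p(Q^t+d^t)-c)q_i^t$. The demand shift is $d^t=\delta(\eta^1+\dots+\eta^t)$, where $\delta$ is the step size and the $\eta^t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. Thus $\sigma$ measures a shock in units of one firm's step. The *trial & error process* is

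$$q_i^t=q_i^{t-1}+\delta s_i^t,\qquad u_i^{t+1}=s_i^t\operatorname{sign}(\pi_i^t-\pi_i^{t-1}),\qquad s_i^{t+1}=u_i^{t+1}\xi_i^{t+1}. \tag{1}$$

Here $u_i^{t+1}$ is the intended direction. The errors $\xi_i^t$ equal $-1$ with probability $\varepsilon\in(0,1/2)$ and $+1$ otherwise, independently of each other and of the shocks. We write

$$\rho=1-2\varepsilon.$$

The initial state $\mathbf q^0\in\Omega$ and the directions $\mathbf s^1\in\{-1,1\}^n$ are arbitrary. Conventions for ties, for states outside $\Omega$ and for demand outside $[0,\bar Q]$ will play no role.

It takes of the order of $1/\delta$ periods to change output appreciably. We say that the process *converges* to $\mathbf q^*$ if for every $r>0$ there is a $T$ such that, for all $T'>T$,

$$\lim_{\delta\to0}\Pr\big(\|\mathbf q^t-\mathbf q^*\|<r\text{ for all }t\in[T/\delta,T'/\delta]\big)=1.$$

Over such horizons the accumulated demand shift vanishes as $\delta\to0$.

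The limit is described by an auxiliary process of independently flipping signs. Given $\mathbf x^0=\mathbf u\in\{-1,1\}^n$, let $x_i^t=x_i^{t-1}\xi_i^t$ and $Z^t=X^t+\eta^t$. For $\theta>0$ let $\tau$ be the first $t\ge1$ with $|Z^t|<\theta$, and put

$$K_i(\mathbf u)=E_{\mathbf u}\sum_{1\le t<\tau}x_i^t\operatorname{sign}Z^t,\qquad H(\theta)=K_i(\mathbf 1). \tag{2}$$

The function $H$ depends only on $n$, $\varepsilon$ and $\sigma$.

**Theorem 1** *Let $n\ge2$, $\varepsilon\in(0,1/2)$ and $\sigma>0$. The equation $H(\theta)=1$ has a unique solution $\theta^*$, and $1<\theta^*<n$. From every $\mathbf q^0\in\Omega$ the trial & error process converges to $\mathbf q^*=(Q^*/n)\mathbf 1$, where $Q^*$ is the unique solution in $(0,\bar Q)$ of*

$$p(Q)+\frac{\theta^*}{n}Qp'(Q)=c. \tag{3}$$

**Proof.** For any $\theta^*>0$ the left side of (3) is strictly decreasing, exceeds $c$ at $0$ and is below $c$ at $\bar Q$. So (3) has a unique solution. The rest of the proof has six steps.

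*Step 1: The mean dynamics.* Let $\mu(Q)=-(p(Q)-c)/p'(Q)$ and $\theta_i(\mathbf q)=\mu(Q)/q_i$. Writing $p^t$ for the price in period $t$, we have

$$\pi_i^t-\pi_i^{t-1}=\delta s_i^t(p^t-c)+q_i^{t-1}(p^t-p^{t-1}).$$

The argument of $p$ changes by $\delta(S^t+\eta^t)$. By the mean value theorem,

$$u_i^{t+1}=\operatorname{sign}\big(\theta_i-s_i^t(S^t+\eta^t)\big), \tag{4}$$

where $\theta_i=\theta_i(\mathbf q^t)+O(\delta+|d^{t-1}|+|d^t|)$ on compact subsets of $\Omega$.

Freeze the thresholds in (4) at $\theta_i(\mathbf q)$. The directions then form a Markov chain on $\{-1,1\}^n$. Its transition matrix $M_{\mathbf q}$ is locally Lipschitz in $\mathbf q$ and has all entries at least $\varepsilon^n$. Hence the stationary mean $\mathbf v(\mathbf q)$ of $\mathbf s$ is locally Lipschitz. So is the centered solution $h_{\mathbf q}$ of the Poisson equation $h_{\mathbf q}(\mathbf s)-M_{\mathbf q}h_{\mathbf q}(\mathbf s)=\mathbf s-\mathbf v(\mathbf q)$.

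Suppose that the solution of

$$\dot{\mathbf q}=\mathbf v(\mathbf q),\qquad \mathbf q(0)=\mathbf q^0, \tag{5}$$

stays in $\Omega$ up to time $T'$. We claim that $\max_{t\le T'/\delta}\|\mathbf q^t-\mathbf q(\delta t)\|\to0$ in probability. The argument is standard (Benveniste, Métivier and Priouret, 1990).

Stop the process when $\mathbf q^t$ leaves a compact neighborhood of this path in $\Omega$, or when $|d^{t-1}|>\delta^{1/4}$. By Kolmogorov's inequality the second event has vanishing probability. Before stopping, the law of $\mathbf s^{t+1}$ given $\mathbf s^1,\dots,\mathbf s^t,\eta^1,\dots,\eta^{t-1}$ is uniformly within $o(1)$ of $M_{\mathbf q^t}(\mathbf s^t,\cdot)$. This follows from (4), since $\eta^t$ has a bounded density and $\Pr(\delta|\eta^t|>\delta^{1/4})\to0$. Therefore

$$\mathbf s^t-\mathbf v(\mathbf q^t)=h_{\mathbf q^t}(\mathbf s^t)-h_{\mathbf q^{t+1}}(\mathbf s^{t+1})+(\text{a bounded martingale difference})+o(1).$$

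Multiply by $\delta$ and sum. The inequalities of Doob and Gronwall give the claim. Convergence of the process will thus follow once all solutions of (5) are shown to stay in $\Omega$ and tend to $\mathbf q^*$.

*Step 2: Episodes.* For later use we allow arbitrary real thresholds in (4), with $\theta:=\max_i|\theta_i|>0$. Call a period *calm* if $|S^t+\eta^t|<\theta$. After a calm period, a firm with $\theta_i=\theta$ intends to expand and a firm with $\theta_i=-\theta$ intends to contract. After any other period, almost surely,

$$u_i^{t+1}=-s_i^t\operatorname{sign}(S^t+\eta^t)\quad\text{for all }i. \tag{6}$$

That is, either all firms intend to continue or all intend to turn around.

An *episode* starts after a calm period and ends with the next one. Number its periods $1,2,\dots$, and let $\mathbf u$ be the intentions for its first period. Build $\mathbf x^t$ from $\mathbf x^0=\mathbf u$ with the actual errors. By (6), during the episode $\mathbf s^t=e^t\mathbf x^t$, where

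$$e^1=1,\qquad e^{t+1}=-\operatorname{sign}(X^t+e^t\eta^t).$$

The sign $e^t$ is determined before period $t$. So the variables $e^t\eta^t$ are again independent $N(0,\sigma^2)$ and independent of the errors. We may therefore identify $X^t+e^t\eta^t$ with $Z^t$, and the length of the episode with $\tau$. The expected sum of firm $i$'s moves over the episode is

$$E_{\mathbf u}\Big[x_i^1-\sum_{1\le t<\tau}x_i^{t+1}\operatorname{sign}Z^t\Big]=\rho\,(u_i-K_i(\mathbf u)).$$

Let $\nu(\mathbf u)$ be the stationary probability that a period is calm and produces the intentions $\mathbf u$. Decomposing the stationary chain according to the last calm period gives

$$v_i=\rho\sum_{\mathbf u}\nu(\mathbf u)\,(u_i-K_i(\mathbf u)). \tag{7}$$

The weights $\nu$ depend on all thresholds in a complicated way. We will not need to compute them.

*Step 3: The form of $K_i$.* We claim that there are functions $a,b$ on $\{-n,-n+2,\dots,n\}$, depending on $\theta$ but not on $i$, such that

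$$K_i(\mathbf u)=u_i\,a(U)+b(U),\qquad a\text{ odd and nondecreasing},\quad a(n)=a(n-2),\quad b>0. \tag{8}$$

Define

$$f(X)=\Pr(X+\eta>\theta)-\Pr(X+\eta<-\theta),\qquad w(X)=\Pr(|X+\eta|>\theta).$$

Then $f$ is odd and strictly increasing, while $w$ is even, increasing in $|X|$ and less than one. Let $P$ be the transition operator of $\mathbf x^t$. Integrating out the shocks in (2) yields

$$K_i=\sum_{k\ge0}P(wP)^k\,[x_if(X)]. \tag{9}$$

The series converges geometrically, locally uniformly in $\theta$. In particular $K_i$ is continuous in $\theta$.

Let $\mathcal C$ be the class of functions $x_ia(X)+b(X)$ with $a$ odd and nondecreasing and $b\ge0$. It contains $x_if(X)$ and is preserved by multiplication by $w$. We show that it is also preserved by $P$. Since $P[b(X)]$ is a nonnegative function of $U$, only $P[x_ia(X)]$ needs attention. By symmetry it equals $g(u_i,U)$ for some function $g$.

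Let $|U|\le n-2$, and choose $\mathbf u$ with sum $U$ and $u_i=1$, $u_j=-1$. Let $R$ be the sum of the other $n-2$ signs after one step. Their initial sum is $U$. Listing the four values of $(x_i,x_j)$ gives

$$\tilde a(U):=\tfrac12\big(g(1,U)-g(-1,U)\big)=\tfrac12E[(x_i-x_j)a(X)]=\rho\,Ea(R),$$

$$\tilde b(U):=\tfrac12\big(g(1,U)+g(-1,U)\big)=\tfrac12E[(x_i+x_j)a(X)]=\varepsilon(1-\varepsilon)\,E[a(R+2)-a(R-2)].$$

Thus $\tilde b\ge0$ and $\tilde a$ is odd. Since $\varepsilon<1/2$, the variable $R$ is stochastically increasing in $U$, so $\tilde a$ is nondecreasing.

For $U=n$ the other $n-2$ signs have initial sum $n-2$, and

$$g(1,n)=(1-\varepsilon)^2Ea(R+2)-\varepsilon^2Ea(R-2)\ \ge\ \rho\,Ea(R)=\tilde a(n-2).$$

Moreover $g(-1,-n)=g(1,n)$. We set $\tilde a(\pm n)=\pm\tilde a(n-2)$ and $\tilde b(\pm n)=g(1,n)-\tilde a(n-2)\ge0$. Then $g(u_i,U)=u_i\tilde a(U)+\tilde b(U)$ everywhere, so $P$ preserves $\mathcal C$.

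Hence every term of (9) lies in $\mathcal C$ and has $a(n)=a(n-2)$. The $a$-parts are summable because $\max|\tilde a|\le\rho\max|a|$, and so the $b$-parts are too. The first term has $\tilde b>0$ because $f$ is strictly increasing. This proves (8).

*Step 4: The number $\theta^*$.* Let $J=\sum_iK_i$, so that $J(\mathbf 1)=nH(\theta)$. With $F(X)=Xf(X)=|X|\Pr(|\eta-\theta|<|X|)$, we have

$$J(\mathbf u)=\sum_{t\ge1}E_{\mathbf u}\Big[F(X^t)\prod_{1\le r<t}w(X^r)\Big]. \tag{10}$$

Both $F$ and $w$ are nonnegative and decreasing in $\theta$, and $F(X)$ is strictly decreasing for $X\ne0$. So $J(\mathbf u)$ is strictly decreasing in $\theta$.

As $\theta\to0$, the $t$-th term of (10) increases to the expectation of $|X|\Pr(|\eta|<|X|)$ at $X=X^t$. This has a positive limit as $t\to\infty$, so $J(\mathbf u)\to\infty$. As $\theta\to\infty$, we have $|K_i|\le E\tau-1\to0$. Hence $\theta^*$ exists and is unique, and $1-H(\theta)$ has the sign of $\theta-\theta^*$.

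At $\theta=n$,

$$|f(X)|=\Pr(n-|X|<\eta<n+|X|)\le\Pr(|X|-n<\eta<n+|X|)=1-w(X).$$

Since $|X^1|<n$ with positive probability, (10) gives $H(n)<\sum_t\Pr(\tau=t)=1$. Thus $\theta^*<n$.

For the lower bound, note that $J(\mathbf u)$ is strictly increasing in $|U|$. Indeed, one step of $\mathbf x^t$ can be generated by flipping each sign at rate $1/2$ for a time $-\log\rho$. During this time $|X|$ is a birth and death chain. Couple two copies so that they move together once they meet. This shows that $P$ maps increasing functions of $|X|$ to increasing functions of $|U|$, and preserves strictness. Now apply this to $J=\sum_kP(wP)^kF$.

Next run $\mathbf x^t$ in its stationary, uniform distribution. Decomposing according to the last earlier time with $|Z^t|<\theta$, as in Kac's (1947) recurrence formula, gives

$$EF(X)=E[(1-w(X))J(\mathbf x)].$$

Let $Y$ be $\eta$ plus a sum of $n-1$ independent fair signs. Conditioning on $x_1$ and using the symmetry of $Y$,

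$$EF(X)=nE[x_1f(X)]=n\Pr(|Y-\theta|<1),\qquad E[1-w(X)]=\Pr(|Y-1|<\theta).$$

Let $m$ be the probability distribution on $\{-1,1\}^n$ proportional to $1-w(X)$. We obtain

$$\frac1nE_mJ=\frac{\Pr(|Y-\theta|<1)}{\Pr(|Y-1|<\theta)}. \tag{11}$$

At $\theta=1$ the right side equals one. Since $J(\mathbf 1)>E_mJ$, we get $H(1)>1$, that is, $\theta^*>1$.

*Step 5: An inequality for the smallest firm.* Put $\varphi=1-a$. For $\mathbf u$ with $u_i=1$ and a number $\alpha$, (8) gives

$$G(\alpha,U,\theta):=\alpha\,(1-K_i(\mathbf u))-(U-J(\mathbf u))=(\alpha-U)\varphi(U)+(n-\alpha)b(U).$$

The function $G$ is continuous in $\theta$ and affine in $\alpha$. We claim that there is a bounded smooth function $\alpha(\theta)\ge0$, equal to zero for small $\theta$, such that

$$G(\alpha(\theta),U,\theta)\ge0,\quad\text{with equality only if }U=n\text{ and }\theta=\theta^*. \tag{12}$$

Fix $\theta$. The function $\varphi$ is nonincreasing and at least one for $U\le0$. Let $\beta$ be the smallest $U$ with $\varphi(U)\le0$, or $\beta=n$ if there is none. Then

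$$\beta>0\qquad\text{and}\qquad(\beta-U)\varphi(U)\ge0\ \text{ for all }U. \tag{13}$$

If $\varphi(n)\le0$, then $\beta\le n-2$ because $\varphi(n-2)=\varphi(n)$. So $\alpha=\beta$ makes $G$ positive for all $U$.

If $\varphi(n)>0$, then $G(n,U,\theta)>0$ for all $U<n$, and this persists under small changes of $\alpha$ and $\theta$. For $U=n$ we have

$$G(\alpha,n,\theta)=(\alpha-n)(1-H(\theta)).$$

So $G$ is positive for all $U$ if $\theta>\theta^*$ and $\alpha$ is slightly above $n$, or if $\theta<\theta^*$ and $\alpha$ is slightly below $n$. At $\theta^*$ itself $\varphi(n)=b(n)>0$. Hence $\alpha(\theta)=n+\theta-\theta^*$ satisfies (12) in a neighborhood of $\theta^*$.

By continuity, every $\theta\ne\theta^*$ has a neighborhood on which a constant $\alpha\ge0$ makes $G$ positive for all $U$. By the limits in Step 4, $\alpha=0$ does so for all small $\theta$, and $\alpha=n+1$ for all large $\theta$. Finitely many of these intervals cover $(0,\infty)$. As $G$ is affine in $\alpha$, a smooth partition of unity yields (12).

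Now let $\mathbf q\in\Omega$ and $y=\min_iq_i$. The largest threshold is $\theta=\mu(Q)/y$. All smallest firms have the same velocity, by symmetry. We call it $v_{\min}(\mathbf q)$; it is continuous in $\mathbf q$. These firms have $u_i=1$ whenever $\nu(\mathbf u)>0$. So (7) and (12) give

$$\Delta(\mathbf q):=\alpha(\theta)v_{\min}-\sum_jv_j=\rho\sum_{\mathbf u}\nu(\mathbf u)\,G(\alpha(\theta),U,\theta)\ \ge\ 0. \tag{14}$$

Equality requires that $\theta=\theta^*$ and that $\nu$ is concentrated on $\mathbf 1$. But if $\theta_j<\theta$ for some $j$, the event $\theta_j<s_j(S+\eta)<\theta$ has positive probability. Such a period is calm and produces $u_j=-1$. Hence equality requires $\theta_j=\theta^*$ for all $j$, which means $\mathbf q=\mathbf q^*$.

*Step 6: A Lyapunov function.* Extend $\mu$ to a $C^1$ function on $\mathbb R$, and extend $\alpha$ by zero to $\theta\le0$. Consider the equation

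$$\frac{dQ}{dy}=\alpha\big(\mu(Q)/y\big),\qquad y>0.$$

Its right side is $C^1$, bounded and nonnegative. Follow the solution through $(y,Q)$ until its first coordinate equals $\bar Q$, and let $W(y,Q)$ be its second coordinate there. By differentiable dependence on initial conditions, $W$ is $C^1$, with $W_Q>0$ and $W_y=-\alpha W_Q$. Solutions are nondecreasing, and the constant $\bar Q$ is one of them. Therefore $Q\le W(y,Q)<\bar Q$ for all states in $\Omega$.

Along a solution of (5), $y$ is Lipschitz and $\dot y=v_{\min}$ almost everywhere. Thus

$$\frac{d}{dt}W(y,Q)=-W_Q\,\Delta(\mathbf q)\le0\quad\text{almost everywhere}. \tag{15}$$

So $Q$ never exceeds the initial value $W_0<\bar Q$ of $W$. On $[0,W_0]$ the function $\mu$ has a positive minimum. If $y$ is small, $\theta$ is therefore so large that $K_i(\mathbf u)<1$ for all $\mathbf u$, and then $v_{\min}>0$ by (7). Hence $y$ is bounded away from zero, and the solution stays forever in a compact subset of $\Omega$.

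On this set $W_Q$ is bounded away from zero, so (15) gives $\int_0^\infty\Delta(\mathbf q(t))\,dt<\infty$. The integrand is nonnegative and uniformly continuous, so it tends to zero. Since $\Delta$ vanishes only at $\mathbf q^*$, we conclude that $\mathbf q(t)\to\mathbf q^*$. ■

The idea behind the proof is that a large price movement looks the same to all firms. A sharp fall makes all of them turn around, and a sharp rise makes all of them continue. Size matters only after calm periods, and then the smallest firm always tries to expand. Step 3 shows that, however the others respond, the smallest firm does at least as well in the ensuing episode as a fixed exchange rate between its own output and total output requires. This reduces the $n$-dimensional dynamics to an inequality in two variables.

Equation (3) is the equilibrium condition of a conjectural variations model in which each firm expects total output to change by $\theta^*$ units per unit of its own. Theorem 1 derives this conjecture from the number of firms and the two noise levels.

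## 3 Many firms and other payoffs

### 3.1 Large oligopolies

Theorem 1 reduces the degree of collusion to the number $\theta^*$. All limits below are thus taken after $\delta\to0$. Let $\zeta$ be a standard normal variable. We first show that the precision needed for almost perfect collusion is bounded independently of the number of firms.

**Theorem 2** *For every $\bar\gamma<\infty$, we have $\theta^*/n\to1$ as $\varepsilon\to0$, uniformly over $n\ge2$ and $0<\sigma\le\bar\gamma n$.*

**Proof.** By passing to subsequences it suffices to consider parameter sequences with $\varepsilon\to0$ and $\sigma/n\to\gamma\le\bar\gamma$. Start the signs at $\mathbf 1$. Since $E(1-X^t/n)=1-\rho^t$, we have $X^t/n\to1$ in probability for each $t$. Fix $\lambda\in(0,1)$ and put

$$A=\Pr(|\gamma\zeta-\lambda|<1),\qquad B=\Pr(|\gamma\zeta-1|<\lambda).$$

Then $A>B$. By (10) and Fatou's lemma, $\liminf H(\lambda n)\ge\sum_{t\ge1}A(1-B)^{t-1}>1$. So eventually $\lambda n<\theta^*<n$. ■

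Next we hold the error rate fixed.

**Theorem 3** *Fix $\varepsilon\in(0,1/2)$. Let $n\to\infty$, with $\sigma=\sigma_n>0$ and $\sigma_n/n\to\gamma\in[0,\infty)$.*

*(a) If*

$$\sum_{t\ge1}\rho^t\Pr(\gamma|\zeta|<\rho^t)>1, \tag{16}$$

*then $\theta^*/n$ is bounded away from zero. Otherwise $\theta^*/n\to0$. For $\gamma=0$, condition (16) is equivalent to $\varepsilon<1/4$.*

*(b) Let $\gamma=0$ and $\varepsilon<1/4$, and let $\kappa$ be the smallest integer with $\rho+\dots+\rho^\kappa>1$. If $\rho+\dots+\rho^{\kappa-1}<1$, then $\theta^*/n\to\rho^\kappa$. Otherwise all limit points lie in $[\rho^\kappa,\rho^{\kappa-1}]$. In particular,*

$$\frac{\theta^*}{n}\to(1-2\varepsilon)^2\qquad\text{for }\varepsilon<\frac{3-\sqrt5}{4}\approx0.191.$$

*(c) Let $\gamma=0$, $\varepsilon>1/4$ and $\sigma_n\to\infty$. Then*

$$\theta^*\to\frac{2\varepsilon}{4\varepsilon-1}.$$

**Proof.** From any initial vector $\mathbf u$, the sum $X^t$ has mean $\rho^tU$ and variance at most $n$. Hence

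$$E_{\mathbf u}|X^t|\le\rho^t|U|+\sqrt n. \tag{17}$$

Take $\theta=\lambda n$ with $\lambda>0$ fixed, and choose $k$ with $\rho^k<\lambda/8$. For large $n$, (17) shows that from any state $|X^k|<\lambda n/2$ with probability at least $1/2$. Also $\Pr(|\eta|<\lambda n/2)$ is bounded away from zero. So $\Pr(\tau>t)$ decays geometrically, uniformly in large $n$.

After division by $n$, the $t$-th term of (10) is at most $\Pr(\tau>t)$. Starting from $\mathbf 1$, we have $X^t/n\to\rho^t$ in probability. Dominated convergence gives

$$H(\lambda n)\to L(\lambda):=\sum_{t\ge1}\rho^t\Pr(|\gamma\zeta-\lambda|<\rho^t)\prod_{1\le r<t}\Pr(|\gamma\zeta+\rho^r|>\lambda),$$

where for $\gamma=0$ we exclude values of $\lambda$ that are powers of $\rho$. As $H$ is decreasing, $L(\lambda)>1$ implies $\theta^*>\lambda n$ for large $n$, and $L(\lambda)<1$ implies $\theta^*<\lambda n$ for large $n$.

Now $L(\lambda)$ is strictly smaller than the left side of (16) and tends to it as $\lambda\to0$. This proves the dichotomy in (a). For $\gamma=0$ the left side of (16) is $\rho/(1-\rho)$, which exceeds one exactly when $\varepsilon<1/4$. In this case

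$$L(\lambda)=\sum_{t\ge1:\ \rho^t>\lambda}\rho^t,$$

which gives (b). Note that $\kappa=2$ exactly when $\rho>(\sqrt5-1)/2$.

For (c) it suffices to show that, for every fixed $\theta>0$,

$$H(\theta)\to\frac{\rho}{1-\rho}+\frac1\theta. \tag{18}$$

Indeed, the right side is strictly decreasing and equals one at $\theta=2\varepsilon/(4\varepsilon-1)$.

Let $k=\lceil n^{1/4}\rceil$, and let $J_0$ be the sum of the first $k$ terms of (10). Then

$$J(\mathbf u)=J_0(\mathbf u)+E_{\mathbf u}[J(\mathbf x^k);\ \tau>k].$$

In each period at least $n/2$ of the signs agree. The number of these that flip is binomial and takes each value with probability $O(n^{-1/2})$. So $\Pr_{\mathbf u}(\tau\le k)=O(kn^{-1/2})\to0$, uniformly in $\mathbf u$. The law of $\mathbf x^k$ is within $n\rho^k\to0$ of the uniform distribution in total variation. Let $\bar J$ be the uniform average of $J$. Since $0\le J\le J(\mathbf 1)$, we obtain, uniformly in $\mathbf u$,

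$$J(\mathbf u)=J_0(\mathbf u)+\bar J+o(1)J(\mathbf 1). \tag{19}$$

By (17), $0\le J_0(\mathbf u)\le|U|\rho/(1-\rho)+k\sqrt n$. For $\mathbf u=\mathbf 1$ and fixed $t$, the $t$-th term of (10) divided by $n$ tends to $\rho^t$. Hence $J_0(\mathbf 1)/n\to\rho/(1-\rho)$. The density of $m$ decreases in $|X|$, so $E_m|X|$ is at most the uniform mean of $|X|$, which is at most $\sqrt n$. Hence $E_mJ_0=o(n)$. Subtracting the $m$-average of (19) from its value at $\mathbf 1$ gives

$$(1+o(1))H(\theta)=\frac{\rho}{1-\rho}+\frac1nE_mJ+o(1).$$

It remains to evaluate (11). The density of $Y$ at $z$ is

$$\frac1{2\pi}\int_{\mathbb R}\cos(\omega z)(\cos\omega)^{n-1}e^{-\sigma^2\omega^2/2}\,d\omega.$$

The range $|\omega|>\pi/2$ contributes $O(n^{-1/2}e^{-\sigma^2})$, which is $o((n+\sigma^2)^{-1/2})$ because $\sigma\to\infty$. On the remaining range, rescale $\omega$ by $\sqrt{n+\sigma^2}$ and use $\cos\omega\le e^{-\omega^2/2}$ for dominated convergence. It follows that the density is $(1+o(1))/\sqrt{2\pi(n+\sigma^2)}$, uniformly for bounded $z$. The two intervals in (11) have lengths $2$ and $2\theta$, so $E_mJ/n\to1/\theta$. This proves (18). ■

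The number $1/4$ has a simple explanation. After a calm period, equally sized firms all intend to expand, and errors reduce the net expansion to about $\rho n$ steps. Price falls, so all intend to turn around, and output contracts by $\rho^2n$. This raises profits, so the contraction goes on, by $\rho^3n$, $\rho^4n$ and so forth, until it is too weak to outweigh a firm's own lost sales. The lower the markup, the longer it lasts.

A markup is sustained when the contractions just offset the expansion. This is possible only if $\rho^2+\rho^3+\dots>\rho$, that is, if $\varepsilon<1/4$. The firms need never be exactly in step, because each calm period realigns their intentions.

Above the threshold, part (c) says that the markup is asymptotically $2\varepsilon/(4\varepsilon-1)$ times the Cournot markup. This factor tends to one as $\varepsilon\to1/2$ and diverges as $\varepsilon$ falls to $1/4$.

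With linear demand, an index $\lambda=\theta^*/n$ yields the fraction $4\lambda/(1+\lambda)^2$ of the monopoly profit. Table 1 evaluates the limits in Theorem 3.

Table 1: **Collusion as $n\to\infty$ (linear demand, $\gamma=0$)**

| Error rate $\varepsilon$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 | 0.24 | $\ge$ 0.25 |
|---|---|---|---|---|---|---|---|
| $\lim\theta^*/n$ | 0.960 | 0.810 | 0.640 | 0.490 | 0.216 | 0.073 | 0 |
| Profit in % of monopoly | 99.96 | 98.9 | 95.2 | 88.3 | 58.4 | 25.4 | 0 |

### 3.2 Modifications of the payoffs

The same number $\theta^*$ governs other games. Let player $i$ earn $\Pi_i(q_i^t,Q^t+d^t)$, where $\Pi_i$ is twice continuously differentiable and $\partial_2\Pi_i<0$ on an open set of states. The players may all be different. Step 1 applies with $\theta_i=-\partial_1\Pi_i/\partial_2\Pi_i$, which may now be negative, and again gives mean dynamics of the form (5).

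**Theorem 4** *A state in this open set is a rest point of the mean dynamics if and only if $\partial_1\Pi_i+\theta^*\partial_2\Pi_i=0$ for all $i$.*

**Proof.** If all $\theta_i$ equal $\theta^*$, then $\nu$ is concentrated on $\mathbf 1$, and (7) gives $\mathbf v=0$.

Conversely, let $\mathbf v=0$. If all $\theta_i$ were zero, (4) would give $\sum_jv_j=-\rho E[S\operatorname{sign}(S+\eta)]<0$. So $\theta=\max_i|\theta_i|>0$. If $\theta_i=-\theta$ for some $i$, then $u_i=-1$ on the support of $\nu$. By (7), (8) and (13),

$$\beta v_i+\sum_jv_j=-\rho\sum_{\mathbf u}\nu(\mathbf u)\big[(\beta-U)\varphi(U)+(n+\beta)b(U)\big]<0,$$

which is impossible. Hence all thresholds lie in $(-\theta,\theta]$, and some player has threshold $\theta$. Inequality (14) applies with this player in place of the smallest firm. It holds with equality, so the argument following (14) shows that $\theta_j=\theta^*$ for all $j$. ■

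For a Cournot market with cost functions $C_i$, the interior rest points are thus the solutions of

$$p(Q)+\theta^*q_ip'(Q)=C_i'(q_i),\qquad i=1,\dots,n.$$

As $\varepsilon\to0$ we have $\theta^*\to n$. The equations then become the first-order conditions for maximizing a weighted sum of profits, with weights equal to the values of $1/q_i$ at the rest point. For $n=2$ they define the collusive point of Huck, Normann and Oechssler (1998).

## 4 Conclusion

In the model studied here, collusion by trial & error needs neither few firms nor precise ones. With equal constant marginal costs and small steps, every error rate below one half leads to a price above the Cournot level. If demand shocks are small, every error rate below one quarter sustains a markup that entry does not remove.

The results have limits. We need $\sigma>0$, and we send the step size to zero first. The original note has no demand shocks and sends $\varepsilon$ to zero on a fixed grid, so Theorems 1 and 2 confirm its $n$-firm simulation result in a neighboring model rather than literally. We give no bound on how the time to convergence depends on $n$. Convergence with unequal or nonlinear costs remains open.

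In long experiments with little information, human subjects do learn to collude in very small markets (Friedman, Huck, Oprea and Weidenholzer, 2015), but lasting collusion has not been found with four firms (Oechssler, Roomets and Roth, 2015). Within our model, the number of firms and occasional independent mistakes cannot account for such a collapse. Unequal or large steps, firm-specific payoff noise and the use of other rules are more likely explanations. Automated sellers that adjust simultaneously in equal small steps may come closer to our assumptions than laboratory subjects do.
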